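# Outer–Inner Sample Trade-offs for Stochastic Bi-level Matrix Completion with Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix completion with denoising is the motivating application of projection-free stochastic bi-level optimization. We determine how many samples any algorithm needs to solve it. The $n\times n$ variable lies in a nuclear-norm ball of radius $\Theta(n)$, and the data are bounded. Two independent streams reveal $N_1$ and $N_2$ uniformly random entries of the outer and inner index sets. These sets are unknown, nested, and contain a constant fraction of all entries.

If entries are read exactly, beating the zero matrix in the worst case requires $N_1N_2=\Omega(n^3)$. The total sample complexity is $\widetilde\Theta(n^{3/2}/\epsilon)$ for $(\log(2n)/n)^{1/6}\le\epsilon\le c$.

If every reading carries fresh noise, let $K$ be the largest $k$ with $N_1(N_2/n^2)^k/k!\ge n$. For $n\log^4(2n)\le N_1\le n^2$ and $N_2\le n^2$, the minimax suboptimality is $\Theta(1/(K+1))$ when the inner problem is coupled to the outer variable. A fixed small accuracy therefore costs $n^{2-\Theta(\epsilon)}$ samples, against $O(n\log n)$ for single-level completion.

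Without the coupling, the problem is convex and the rate is $\Theta(1/(K+1)^2)$. In this case we also find the exact limiting risk between consecutive thresholds, and attain it with a Frank-Wolfe method. The rate $\Theta(1/(K+1)^2)$ is also the worst case over smooth entrywise problems with a strongly convex inner level. Apart from uncoupled denoising, our upper bounds concern samples only, not running time.

## I. Introduction

We study the two-level problem

$$
\min_{\|\mathbf X\|_*\le Rn}\ Q(\mathbf X):=\frac1{|\Omega_1|}\sum_{e\in\Omega_1}f(X_e,Y_e^\star(\mathbf X))\qquad\text{(outer)}\tag{1}
$$

$$
\mathbf Y^\star(\mathbf X)\in\arg\min_{\mathbf Y}\ \frac1{|\Omega_2|}\sum_{e\in\Omega_2}\mathbb E_{Z\sim P_e}\,g(X_e,Y_e;Z)\qquad\text{(inner)}.\tag{2}
$$

Here $e$ indexes the entries of an $n\times n$ matrix, and $P_e$ is the law of one reading of entry $e$. Each level is accessible through its own stream of randomly selected entries.

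Akhtar, Bedi, Thomdapu and Rajawat [1] proposed projection-free algorithms for stochastic bi-level problems (SBFW) and compositional problems (SCFW). They give outer sample complexities of $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$, respectively, for convex objectives. They also report separate, smaller inner complexities for SBFW, and note that SCFW matches single-level rates.

These bounds suppress variances, curvatures and diameters. In problems of the form (1)–(2), those quantities depend on $n$. This dependence matters, because the purpose of the nuclear-norm constraint is to learn from far fewer than $n^2$ entries. It leads to the following question.

*Can the sample complexity of bi-level matrix completion be brought down to that of single-level completion, and if not, how far can it be reduced?*

Table I summarizes our answer.

| Problem | Readings | Samples for accuracy $\epsilon$ | Reference |
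|---|---|---|---|
| Single-level completion | noisy | $O(n\log n)$ for fixed $\epsilon$ | [11], [12] |
| Denoising, coupled or not | exact | $\widetilde\Theta(n^{3/2}/\epsilon)$ | Theorem 1 |
| Denoising, coupled | noisy | $n^{2-\Theta(\epsilon)}$ | Theorem 2(i) |
| Denoising, uncoupled (convex) | noisy | $n^{2-\Theta(\sqrt\epsilon)}$ | Theorem 2(ii) |
| Smooth entrywise, worst case | noisy | $n^{2-\Theta(\sqrt\epsilon)}$ | Theorem 3 |

*Table I. The last four rows are two-sided bounds in the model of Sec. II. The second row requires $(\log(2n)/n)^{1/6}\le\epsilon\le c$. In the last three rows, $\epsilon$ is small and fixed, and $n$ is large.*

### A. Motivating Example

**Matrix completion with denoising.** Fix $t\in(0,1)$ and $\omega\in(0,1]$, and let

$$
f(x,y)=(x-y)^2,\qquad g(x,y;z)=(y-z)^2+2t|y|+(\omega^{-1}-1)(x-y)^2.\tag{3}
$$

When $P_e$ is a point mass at $M_e$, this is the example of [1, Sec. I-A], with $\lambda_1=2t/|\Omega_2|$ and $\lambda_2=(\omega^{-1}-1)/|\Omega_2|$. We call this the case of *exact* readings. We also consider *noisy* readings, where $P_e$ is any law on $[-1,1]$ and $M_e$ denotes its mean. The problem is *coupled* if $\omega<1$ and *uncoupled* if $\omega=1$.

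Let $S_\tau$ denote soft-thresholding at level $\tau$. Solving the inner problem gives the entrywise loss

$$
\ell(x,M)=\big(x-S_{\omega t}(\omega M+(1-\omega)x)\big)^2.\tag{4}
$$

Two difficulties are visible here. First, an inner reading matters only if its entry belongs to $\Omega_1$, and this is learned from the other stream. Second, $\ell$ is not a polynomial in $M$, whereas $k$ noisy readings can estimate only polynomials of degree at most $k$ without bias. Both difficulties force the algorithm to wait until the same entry is drawn several times.

### B. Related Work

**Projection-free nested optimization** was extended to multi-level compositions in [2], [3], and to inexact hypergradients in [4]. In particular, [3] obtains $O(\epsilon^{-2})$ samples for convex objectives and $O(\epsilon^{-3})$ for the Frank-Wolfe gap. As in [1], the dimension enters these bounds through regularity constants.

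**Lower bounds for bi-level optimization** [5]–[7] count local oracle queries in terms of the accuracy and the condition number. Our estimators see each sampled function in full, so our bounds have a different source. Multi-block and conditional methods [8], [9] may draw inner samples from the block selected at the outer level, which the independent streams of [1] do not permit. The closest lower bound we know in an optimization setting is that of Duan, Jin and Li [10, Thm. 5.1]. They show that minimizing the Bellman error from single transitions has a cost that grows polynomially with the number of states.

**Estimation of nonlinear functionals** supplies our main tools. Pairing polynomial approximation with moment-matched priors goes back to Lepski, Nemirovski and Spokoiny [13]; see also [14]. Lower bounds based on $k$-fold collisions appear in [15]. Tian, Kong and Valiant [16] and Vinayak et al. [17] show that $k$ tosses of each of sufficiently many coins determine the distribution of their biases to Wasserstein error $\Theta(1/k)$. Those works estimate a number or a distribution. Here the output is a feasible matrix, the readings come from two streams, and in Theorem 3 the inner solution need not be a function of a mean. Our uniform convergence argument is the standard one for nuclear-norm balls [11].

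### C. Contributions

- For exact readings, we show that the *product* of the outer and inner sample sizes controls the error. This gives the complexity $\widetilde\Theta(n^{3/2}/\epsilon)$ in the range stated above.
- For noisy readings, we find the minimax suboptimality up to constants, uniformly over $n\log^4(2n)\le N_1\le n^2$ and $N_2\le n^2$. In the uncoupled case we find its exact limit between thresholds and attain it without projections.
- For smooth entrywise problems, we estimate the outer loss from $k$ inner readings with bias $O(k^{-2})$. The resulting rate is optimal, even for convex compositional problems.

**Notation.** We write $L=\log(2n)$ and $\mathcal X=\{\mathbf X:\|\mathbf X\|_*\le Rn\}$, where $R\ge1$ is fixed. The map $\operatorname{clip}_\tau$ is the projection onto $[-\tau,\tau]$. The law on $\{\pm1\}$ with mean $M$ is $\operatorname{Rad}(M)$. The error of best uniform approximation of $F$ on $J$ by polynomials of degree at most $k$ is $\mathcal E_k(F;J)$, and we omit $J=[-1,1]$.

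Positive constants $c,C$ depend only on $R,t,\omega$ and the constant $A$ of Assumption 1. Throughout, $n$ is even and larger than such a constant.

## II. Problem Formulation

An instance consists of sets $\Omega_1\subseteq\Omega_2\subseteq[n]^2$ with $|\Omega_1|\ge n^2/4$, and laws $P_e$ on $[-1,1]$. The algorithm knows $f$, $g$, $|\Omega_1|$ and $|\Omega_2|$. The inner problem separates over entries. Writing

$$
y(x,P)=\arg\min_y\mathbb E_Pg(x,y;Z),\qquad \ell(x,P)=f(x,y(x,P)),
$$

we have $Q(\mathbf X)=|\Omega_1|^{-1}\sum_{e\in\Omega_1}\ell(X_e,P_e)$.

An *outer sample* is a uniform element of $\Omega_1$. An *inner sample* is a pair $(e,Z)$, with $e$ uniform on $\Omega_2$ and $Z\sim P_e$. All samples are independent. An *estimator* is any randomized map from $N_1$ outer and $N_2$ inner samples to $\mathcal X$.

We assume $1\le N_1,N_2\le n^2$ and define

$$
m_k=\frac{N_1}{k!}\Big(\frac{N_2}{n^2}\Big)^k,\qquad K=\max\{k\ge0:\ m_k\ge n\},\tag{5}
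$$

where $K$ is used only when $N_1\ge n$. Up to factors exponential in $k$, the number $m_k$ counts the entries drawn once by the outer stream and $k$ times by the inner stream. Thus $K$ is the highest order of collision that occurs about once per row.

## III. Algorithm Development

A *surrogate of order $k$* consists of a number $a\in[0,1]$ and a function $\varphi(x;z_1,\dots,z_k)$ that is $\Lambda$-Lipschitz in $x$. It defines

$$
\tilde\ell(x,P)=ax^2+\mathbb E\,\varphi(x;Z_1,\dots,Z_k),\qquad Z_i\ \text{i.i.d. with law }P.
$$

Its *bias* is $\sup|\tilde\ell-\ell|$, taken over all $x$ and all admissible $P$. We build surrogates from the following observation. If $p(M)=\sum_{j\le k}p_jM^j$, then $\sum_jp_jZ_1\cdots Z_j$ is an unbiased estimate of $p(\mathbb EZ)$.

The ball $\mathcal X$ contains matrices with very large entries, on which the term $ax^2$ does not concentrate. A box constraint would fix this, but would destroy the cheap linear minimization over $\mathcal X$. We use a penalty instead. Set

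$$
B=\Big(\frac{N_1}{nL}\Big)^{1/4},\qquad W(x)=(|x|-B)_+^2,\qquad H(x)=x^2-W(x).
$$

The function $H$ is convex and $2B$-Lipschitz.

> **Algorithm 1: Collision-based minimization** (input: a surrogate of order $k\ge1$)
>
> 1. Draw independent $N_i'\sim\operatorname{Poisson}(N_i/2)$ for $i=1,2$. If $N_i'>N_i$ for some $i$, return $\mathbf 0$. Otherwise keep the first $N_i'$ samples of stream $i$.
> 2. Let $\mathcal A_0$ be the set of entries drawn by the outer stream. Let $\mathcal A_k\subseteq\mathcal A_0$ contain those with at least $k$ inner readings, and let $\mathbf z_e$ list the first $k$ readings of $e$.
> 3. Compute $\mu_j=\mathbb E|\mathcal A_j|$ for $j=0,k$ from (9) below. If $\mu_k<nL$, return $\mathbf 0$.
> 4. Return a point of $\mathcal X$ that minimizes, to within $1/B$,
> $$\widehat Q(\mathbf X)=\frac a{\mu_0}\sum_{e\in\mathcal A_0}H(X_e)+\frac1{\mu_k}\sum_{e\in\mathcal A_k}\varphi(X_e;\mathbf z_e)+\frac{4a}{n^2}\sum_{e\in[n]^2}W(X_e).$$

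For uncoupled denoising, $\varphi$ is affine in $x$. Step 4 is then a smooth convex problem, which Frank-Wolfe solves in $O(n)$ steps, each requiring one leading singular pair. In the other cases $\widehat Q$ may be non-convex, and we make no claim about the time needed for Step 4.

## IV. Complexity Analysis

**Performance criterion.** We study the minimax suboptimality

$$
\mathcal R(N_1,N_2)=\inf_{\widehat{\mathbf X}}\ \sup_{\text{instances}}\ \mathbb E\Big[Q(\widehat{\mathbf X})-\min_{\mathcal X}Q\Big].
$$

Besides (3), we consider smooth problems under an entrywise version of the assumptions in [1].

**Assumption 1.** The following hold for a constant $A\ge1$.

(i) $|\partial_xf|,|\partial_yf|\le A$, and $\nabla f$ is $A$-Lipschitz.

(ii) $g$ is measurable in $z$ and twice continuously differentiable in $(x,y)$. Moreover, $1/A\le\partial_{yy}g\le A$, $|\partial_{xy}g|\le A$, and $\partial_{yy}g$ is $A$-Lipschitz in $y$.

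(iii) $|\partial_yg(x,y;z)-\partial_yg(x,y;z')|\le A$ for all $z,z'\in[-1,1]$.

We begin with five lemmas, proved in Appendices A–E. The first is used for both the upper and the lower bounds.

**Lemma 1.** *Let $I\subseteq[n]^2$ and $L/n\le q\le1$. For $e\in I$, let $\chi_e\sim\operatorname{Bernoulli}(q)$, and let $\varphi_e$ be a random $\Lambda$-Lipschitz function with $\varphi_e(0)=0$. Suppose that all of these are independent. Then*

$$
\mathbb E\sup_{\mathbf X\in\mathcal X}\Big|\sum_{e\in I}\big(\chi_e\varphi_e(X_e)-q\,\mathbb E\varphi_e(X_e)\big)\Big|\le8\Lambda Rn\sqrt{qnL}.
$$

**Lemma 2.** *Surrogates with $\Lambda\le Ck3^k$ exist in the following cases.*

*(a) Denoising with exact readings: order $1$ and bias $0$.*

*(b) Coupled denoising: any order $k\ge1$ and bias at most $C/k$.*

*(c) Assumption 1: any order $k\ge1$, with $a=0$ and bias at most $C/k^2$.*

**Lemma 3.** *For $k\ge1$, let $\delta_k=5^k\sqrt{nL/m_k}+(nL/N_1)^{1/4}$.*

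*(a) With a surrogate from Lemma 2 of order $k$ and bias $\eta$, Algorithm 1 has expected suboptimality at most $2\eta+C\delta_k$.*

*(b) For uncoupled denoising, there is a surrogate for which it has expected suboptimality at most $(\mathcal E_k(S_t)+C\sqrt{\delta_k})^2$.*

*For uncoupled denoising, Step 4 takes $O(n)$ Frank-Wolfe steps.*

For the lower bounds, write $\ell(x,M)=\ell(x,\operatorname{Rad}(M))$. Given laws $\nu_\pm$ on $[-1,1]$, let $\bar\ell_\pm(x)=\int\ell(x,M)\,d\nu_\pm(M)$, and let $x_\pm$ minimize $\bar\ell_\pm$ on $[-1,1]$. The cost of confusing the two laws is

$$
\Gamma=\min_{|x|\le1}\frac{\bar\ell_+(x)+\bar\ell_-(x)}2-\frac{\bar\ell_+(x_+)+\bar\ell_-(x_-)}2 .
$$

**Lemma 4.** *Suppose that $\ell(x,M)$ is continuous, is $4$-Lipschitz in $x\in[-1,1]$, and satisfies $\ell(x,M)\ge\ell(\operatorname{clip}_1x,M)$. Then*

$$
\mathcal R\ge(1-\Delta)\Gamma-C\sqrt{L/n}
$$

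*in each of the following cases.*

*(a) The laws $\nu_\pm$ have equal moments up to order $k\ge0$, and $\Delta=4m_{k+1}/n$.*

*(b) $\nu_\pm=\operatorname{Rad}(\pm\beta)$ with $0<\beta\le1/2$, $|x_\pm|\le d^{-1/2}$ for an integer $1\le d\le n/2$, and $\Delta=\sqrt{6\beta^2m_1/(nd)}$.*

*If $\nu_\pm$ are supported on $\{\pm1\}$, the bound holds for exact readings. Case (a) also holds, with $N_1=n^2$ in (5), when it is known that $\Omega_1=\Omega_2=[n]^2$.*

**Lemma 5.** *For every $k\ge1$, there are laws $\nu_\pm$ with equal moments up to order $k$ that achieve each of the following.*

*(a) For coupled denoising, $\Gamma\ge c/k$.*

*(b) For uncoupled denoising, $\Gamma=\mathcal E_k(S_t)^2$, and this also holds for $k=0$. Moreover, $c/k\le\mathcal E_k(S_t)\le C/k$ for $k\ge1$.*

*(c) For $g=(y-z)^2/2$ and a suitable $f_k$ that is convex in $x$, $\Gamma\ge\frac1{2(k+1)^2}$. This pair satisfies Assumption 1 with $A=12$.*

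*The hypothesis of Lemma 4 on $\ell$ holds in all three cases.*

We can now state the main results. They are proved in Appendix F.

**Theorem 1 (Exact readings).** *Consider (3) with any $\omega\in(0,1]$ and exact readings.*

*(i) We have*

$$
c\min\Big\{1,\sqrt{\frac{n^3}{N_1N_2}}\Big\}-C\sqrt{\frac Ln}\ \le\ \mathcal R\ \le\ C\sqrt{\frac{n^3L}{N_1N_2}}+C\Big(\frac{nL}{N_1}\Big)^{1/4}.
$$

*(ii) If $N_1N_2=o(n^3)$, then $\mathcal R\to\omega^2(1-t)^2$. The output $\mathbf X=\mathbf 0$ attains this value.*

The outer and inner complexities therefore cannot be improved separately. For example, with $n\operatorname{polylog}n$ inner samples, beating the zero matrix takes $n^2/\operatorname{polylog}n$ outer samples.

**Theorem 2 (Noisy readings).** *Consider (3) with noisy readings, and let $N_1\ge nL^4$.*

*(i) If $\omega<1$, then $c/(K+1)\le\mathcal R\le C/(K+1)$.*

*(ii) If $\omega=1$, then $c/(K+1)^2\le\mathcal R\le C/(K+1)^2$.*

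*(iii) Let $\omega=1$ and fix $k\ge0$. If $m_k/(nL)\to\infty$ and $m_{k+1}/n\to0$, then*

$$
\mathcal R\longrightarrow\mathcal E_k(S_t)^2 .
$$

*For $\omega=1$, the upper bounds are attained with $O(n)$ linear minimizations and no projections.*

Part (iii) shows that the limiting risk is a step function of the exponent in $N_1=N_2=n^{2-\gamma}$. It equals $\mathcal E_k(S_t)^2$ for $\frac1{k+2}<\gamma<\frac1{k+1}$. Equioscillation at $\pm t$ and $\pm1$ gives $\mathcal E_1(S_t)=\mathcal E_2(S_t)=t(1-t)/(1+t)$. For $t=1/2$, the limit is thus $1/4$ at exponents below $3/2$, and $1/36$ at exponents strictly between $3/2$ and $7/4$.

The $\ell_1$ term in (3) is not smooth, so (3) falls outside the convergence theory of [1]. The next theorem shows that the obstruction remains for smooth problems.

**Theorem 3 (Smooth problems).** *Let $N_1\ge nL^4$, and allow noisy readings.*

*(i) Every pair $(f,g)$ satisfying Assumption 1 has $\mathcal R\le C/(K+1)^2$.*

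*(ii) For $g=(y-z)^2/2$ and $f=f_{K+3}$ from Lemma 5(c), every instance has a convex objective $Q$, and $\mathcal R\ge c/(K+1)^2$.*

**Corollary 1.** *Let $N(\epsilon)$ be the least $N$ with $\mathcal R(N,N)\le\epsilon$.*

*(i) In the setting of Theorem 1, for $(L/n)^{1/6}\le\epsilon\le c$,*

$$
cn^{3/2}/\epsilon\le N(\epsilon)\le Cn^{3/2}\sqrt L/\epsilon .
$$

*(ii) Fix $\epsilon\le c$ and let $n$ be large. For coupled denoising with noisy readings,*

$$
n^{2-C\epsilon}\le N(\epsilon)\le n^{2-c\epsilon}.
$$

*The same holds with $\sqrt\epsilon$ in place of $\epsilon$ for uncoupled denoising with noisy readings, and for the worst pair satisfying Assumption 1 with $A\ge12$.*

*Remark.* Theorem 1 uses the fact that $\Omega_1$ is unknown and may differ from $\Omega_2$. If the two sets are known to coincide and the readings are exact, one stream suffices and the problem is single-level. The experiments in [1] use a single index set. Theorems 2 and 3 do not depend on this distinction. They hold with $N_1=n^2$ even when $\Omega_1=\Omega_2=[n]^2$ is known, that is, when the outer function is given exactly.

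## V. Consequences for SBFW and SCFW

A sample determines its sampled function completely. The lower bounds therefore apply to SBFW, SCFW and all their variants on (1)–(2). They are unaffected by the step sizes, the gradient tracker, the use of Hessians, and the number of projections. A mini-batch counts as many samples as it contains.

The instances in Theorem 3(ii) are compositional. Their inner map sends $\mathbf X$ to $(\mathbf X,\mathbf M)$. An inner sample $(e,Z)$ estimates $\mathbf M$ without bias by placing $n^2Z$ at position $e$. Since these instances are convex, the Frank-Wolfe gap is at least the suboptimality, so the bound covers that criterion too.

It follows that, over smooth convex entrywise problems, **no algorithm has total sample complexity $\Phi(\epsilon)\,n^{2-\gamma}$, for any fixed $\gamma>0$ and any function $\Phi$.** Compositional methods can match single-level methods in their dependence on $\epsilon$ [1], [3], but they cannot match them in their dependence on $n$. The largest possible saving over $n^2$ is a factor $n^{\Theta(\sqrt\epsilon)}$.

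## VI. Conclusion

With independent outer and inner streams, the accuracy of bi-level matrix completion is governed by the highest order of collision that occurs in a typical row. We obtained matching bounds for denoising and for smooth entrywise problems, and the exact limiting risk for uncoupled denoising. It remains open whether polynomial-time methods attain the rate of Theorem 3. The sharp rate for the Frank-Wolfe gap is also open.

## Appendix A: Preliminaries and Proof of Lemma 1

### 1) Approximation theory

We use the following classical facts.

**(F1)** [18, Ch. 7] For $k\ge1$, there is a linear map $J_k$ from $C[-1,1]$ to the polynomials of degree at most $k$ such that $\|J_kF\|_\infty\le\|F\|_\infty$ and $\|J_kF-F\|_\infty\le C\operatorname{Lip}(F)/k$.

**(F2)** If $p=\sum_{j\le k}p_jM^j$, then $\sum_j|p_j|\le3^{k+1}\|p\|_\infty$. Indeed, each Chebyshev coefficient of $p$ is at most $2\|p\|_\infty$ in absolute value. By the three-term recursion, the coefficients of $T_j$ have absolute sum at most $3^j$.

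**(F3)** (Hahn–Banach duality; see [13], [14].) Let $F$ be continuous on a compact set $J\subset\mathbb R$. There are probability measures $\pi_\pm$ on $J$, with equal moments up to order $k$, such that $\int F\,d(\pi_+-\pi_-)=2\mathcal E_k(F;J)$.

**(F4)** (Bernstein; [18, Ch. 4], [19].) A polynomial of degree at most $k$ satisfies $|p'(v)|\le k\|p\|_\infty/\sqrt{1-v^2}$ on $(-1,1)$. Also, $\mathcal E_k(|\cdot|)\ge c/k$ for $k\ge1$.

### 2) The denoising loss

Put $u=\omega M+(1-\omega)x$ and $b=1-t$. Then $\ell=r^2$, where

$$
r(x,M)=\begin{cases}\omega(x-M+t),&u\ge\omega t,\\ x,&|u|\le\omega t,\\ \omega(x-M-t),&u\le-\omega t.\end{cases}\tag{6}
$$

The function $r(\cdot,M)$ is continuous, has slopes in $\{\omega,1\}$, and vanishes at $S_t(M)\in[-1,1]$. Hence $\ell(\cdot,M)$ decreases before $S_t(M)$, increases after it, and is $4$-Lipschitz on $[-1,1]$. This verifies the hypothesis of Lemma 4. We also have

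$$
\ell(x,M)\ge\omega^2(x-S_t(M))^2,\qquad \ell(0,M)=\omega^2S_t(M)^2\le\omega^2b^2.\tag{7}
$$

### 3) Proof of Lemma 1

Let $\varepsilon_e$ be independent uniform signs. Symmetrization costs a factor $2$. The contraction principle [20, Thm. 4.12], applied conditionally on $(\chi_e,\varphi_e)_e$, costs a factor $2\Lambda$. The left side is therefore at most

$$
4\Lambda\,\mathbb E\sup_{\mathcal X}\Big|\sum_e\varepsilon_e\chi_eX_e\Big|=4\Lambda Rn\,\mathbb E\big\|(\varepsilon_e\chi_e)_{e\in I}\big\|_{\rm op}.
$$

The matrix on the right is a sum of independent centered matrices of norm at most $1$, with variance parameter at most $qn$. The matrix Bernstein inequality [21, Thm. 6.1.1] bounds its expected norm by $\sqrt{2qnL}+L/3\le2\sqrt{qnL}$. ∎

## Appendix B: Proof of Lemma 2

### 1) Part (a)

Let $\psi=\ell-\omega^2x^2$. Where $|u|>\omega t$, formula (6) gives $|r-\omega x|\le2\omega$. Where $|u|<\omega t$, we have $(1-\omega)|x|\le2\omega$. In these two regions, respectively,

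$$
|\partial_x\psi|=2\omega|r-\omega x|\le4,\qquad |\partial_x\psi|=2(1-\omega^2)|x|\le8.\tag{8}
$$

Take $a=\omega^2$ and $\varphi(x;z)=\psi(x,z)$.

### 2) Part (b)

Let $\psi_1=\psi+2\omega^2xM$. By (8), it is $10$-Lipschitz in $x$. In the same two regions, $\partial_M\psi_1$ equals $-2\omega(r-\omega x)$ and $2\omega^2x$, respectively. Thus $\psi_1$ is $\frac4{1-\omega}$-Lipschitz in $M$, uniformly over $x\in\mathbb R$. Define

$$
p(x,M)=-2\omega^2xM+J_k[\psi_1(x,\cdot)](M)=\sum_{j\le k}p_j(x)M^j .
$$

By (F1), $|p-\psi|\le C/k$ and $\|p(x,\cdot)-p(x',\cdot)\|_\infty\le12|x-x'|$. Take $a=\omega^2$ and $\varphi=\sum_jp_j(x)z_1\cdots z_j$. Its mean is $p(x,M)$, and (F2) gives $\Lambda\le12\cdot3^{k+1}$.

### 3) Part (c)

The idea is to write $f(x,y(x,P))$ as an integral involving the sign of the inner gradient, and to replace that sign by a polynomial.

*The polynomial.* Let $j$ be the largest odd integer with $4j-3\le k$, so that $j\ge k/8$. Let $\kappa$ be the even probability density on $[-1,1]$ proportional to $(T_j(v)/v)^4$. It is a polynomial of degree $4j-4$.

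Since $|T_j(v)|=|\sin(j\arcsin v)|$, we have $|T_j(v)|\le\min\{1,\pi j|v|/2\}$ everywhere, and $|T_j(v)|\ge2j|v|/\pi$ for $|v|\le1/j$. The normalizing integral is therefore at least $cj^3$, while $\int T_j(v)^4v^{-2}dv\le Cj$. Hence $\int v^2\kappa\le C/k^2$.

Put $p(v)=\int_v^1\kappa=\sum_{i\le k}p_iv^i$ and $E(v)=p(v)-\mathbf 1\{v<0\}$. Then $\|p\|_\infty\le1$, the function $E$ is odd away from $0$, and

$$
\int_{-1}^1|v|\,|E(v)|\,dv=\int_0^1v^2\kappa(v)\,dv\le C/k^2 .
$$

*The surrogate.* Let $y_0(x)=\arg\min_yg(x,y;0)$. By Assumption 1, both $y_0$ and $y(\cdot,P)$ are $A^2$-Lipschitz, and $|y(x,P)-y_0(x)|\le A^2$. Let $D=2A^2$. For $|s|\le D$, define

$$
v(x,s;z)=\frac{\partial_yg(x,y_0(x)+s;z)}{A(1+D)}\in[-1,1].
$$

Take $a=0$ and

$$
\varphi(x;\mathbf z)=f(x,y_0(x)-D)+\int_{-D}^D\partial_yf(x,y_0(x)+s)\sum_{i\le k}p_i\prod_{l=1}^iv(x,s;z_l)\,ds .
$$

Every factor under the integral is bounded and $C$-Lipschitz in $x$, and $|v|\le1$. By (F2), $\Lambda\le Ck3^k$.

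*The bias.* Fix $x$ and $P$, and let $\bar v(s)=\mathbb E_Pv(x,s;Z)$. Its derivative is $C$-Lipschitz and lies in $[c,C]$. It vanishes at $s=y(x,P)-y_0(x)\in[-D/2,D/2]$. Consequently,

$$
\ell(x,P)=f(x,y_0(x)-D)+\int_{-D}^D\partial_yf(x,y_0(x)+s)\,\mathbf 1\{\bar v(s)<0\}\,ds .
$$

The mean of $\varphi$ is the same expression with $p(\bar v(s))$ in place of the indicator. Changing variables gives

$$
\mathbb E\varphi-\ell(x,P)=\int_{\bar v(-D)}^{\bar v(D)}w(v)E(v)\,dv ,
$$

where $w$ is $\partial_yf/\bar v'$ expressed as a function of $v=\bar v(s)$. The function $w$ is bounded by $C$ and is $C$-Lipschitz.

The range of integration contains an interval $[-c_0,c_0]$, where $c_0>0$ depends only on $A$. On this interval, $w(0)E$ integrates to zero and $|w(v)-w(0)|\le C|v|$. Outside it, $|w(v)|\le C|v|/c_0$. The bias is thus at most $C\int|v||E(v)|\,dv\le C/k^2$. ∎

## Appendix C: Proof of Lemma 3

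**Sampling.** Let $\mathbf X^\circ$ be the result of Step 4 when all $N_i'$ samples are supplied, even if $N_i'>N_i$. Under Poisson sampling, the outer and inner counts of all entries are independent. For $j\in\{0,k\}$, each $e\in\Omega_1$ therefore belongs to $\mathcal A_j$ independently, with probability $\mu_j/|\Omega_1|$, where

$$
\mu_j=|\Omega_1|\big(1-e^{-N_1/(2|\Omega_1|)}\big)\,\Pr\Big[\operatorname{Poisson}\Big(\frac{N_2}{2|\Omega_2|}\Big)\ge j\Big].\tag{9}
$$

The readings $\mathbf z_e$ may be generated in advance, independently of the counts.

Since $N_1/(2|\Omega_1|)\le2$, we have $N_1/5\le\mu_0\le N_1$. The Poisson mean in (9) is at least $N_2/(2n^2)$, which gives $\mu_k\ge m_k/(10\cdot2^k)$.

The output $\mathbf 0$ has suboptimality at most $C$. For denoising, this follows from (7). Under Assumption 1, it holds because $\ell$ is $C$-Lipschitz in $x$ and $\|\mathbf X\|_F\le Rn$ on $\mathcal X$.

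If $\mu_k<nL$, then $\delta_k\ge1$ and both bounds hold. Assume from now on that $\mu_k\ge nL$, so that $B\ge1$. By Chebyshev's inequality, Step 1 returns $\mathbf 0$ with probability at most $2/N_1+2/N_2\le4/m_k$. This adds at most $C\delta_k$ to the expected suboptimality, so it suffices to analyze $\mathbf X^\circ$.

**Estimation.** Let $\widetilde Q$ be the objective with $\tilde\ell$ in place of $\ell$. Then $\bar Q:=\mathbb E\widehat Q=\widetilde Q+a\Pi$, where

$$
\Pi(\mathbf X)=\sum_e\Big(\frac4{n^2}-\frac{\mathbf 1\{e\in\Omega_1\}}{|\Omega_1|}\Big)W(X_e).
$$

The function $\Pi$ is convex and nonnegative, and it vanishes when all $|X_e|\le B$.

Apply Lemma 1 to the two random sums in $\widehat Q$, after subtracting their values at $\mathbf 0$. For the random variable $\mathsf d=\bar Q(\mathbf X^\circ)-\min_{\mathcal X}\bar Q$, we obtain

$$
\mathbb E\,\mathsf d\le\frac1B+32R\Big(2B\sqrt{\frac{nL}{\mu_0}}+\Lambda\sqrt{\frac{nL}{\mu_k}}\Big)\le C\delta_k .\tag{10}
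$$

The last step uses $k(3\sqrt2)^k\le C5^k$.

**A bounded comparator.** We claim that some $\mathbf X'\in\mathcal X$ satisfies $a\Pi(\mathbf X')=0$ and $Q(\mathbf X')\le\min Q+8R/B$. If $a=0$, take a minimizer of $Q$.

For denoising, write a minimizer as $\mathbf U\mathbf V^\top$ with $\|\mathbf U\|_F^2=\|\mathbf V\|_F^2\le Rn$. Set to zero all rows of $\mathbf U$ and $\mathbf V$ whose squared norm exceeds $B$. Each factor has at most $Rn/B$ such rows. The new product $\mathbf X'$ lies in $\mathcal X$, and its entries are bounded by $B$. It differs from the minimizer on at most $2Rn^2/B$ entries, where it is zero. Since $\ell\ge0$ and $\ell(0,M)\le1$, the claim follows.

**Part (a).** We have

$$
Q(\mathbf X^\circ)\le\bar Q(\mathbf X^\circ)+\eta\le\bar Q(\mathbf X')+\mathsf d+\eta\le Q(\mathbf X')+\mathsf d+2\eta .
$$

Now take expectations and use (10).

**Part (b).** Let $p$ be the best approximation to $S_t$ of degree at most $k$, and write $\mathcal E=\mathcal E_k(S_t)$. Take $a=1$ and $\varphi=-2x\sum_jp_jz_1\cdots z_j$. Since $\|p\|_\infty\le2$, (F2) gives $\Lambda\le4\cdot3^{k+1}$, so (10) applies.

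Let $\langle\cdot,\cdot\rangle_\Omega$ be the inner product averaged over $\Omega_1$. Then

$$
Q+\Pi=\bar Q+2\langle\,\cdot\,,\mathbf D\rangle_\Omega+\text{const},\qquad D_e=p(M_e)-S_t(M_e),\qquad\|\mathbf D\|_\Omega\le\mathcal E .
$$

Let $\bar{\mathbf X}$ minimize $\bar Q$ over $\mathcal X$. Because $\bar Q-\|\cdot\|_\Omega^2$ is convex, $\bar Q(\mathbf X)-\bar Q(\bar{\mathbf X})\ge\|\mathbf X-\bar{\mathbf X}\|_\Omega^2$ on $\mathcal X$. With $s=\|\mathbf X'-\bar{\mathbf X}\|_\Omega$, it follows that

$$
Q(\mathbf X^\circ)-Q(\mathbf X')\le\mathsf d-s^2+2\mathcal E(\sqrt{\mathsf d}+s)\le(\mathcal E+\sqrt{\mathsf d})^2 .
$$

Jensen's inequality and (10) prove (b).

**Frank-Wolfe steps.** For $\omega=1$, both the surrogate above and that of Lemma 2(a) are affine in $x$. Hence $\widehat Q$ is convex, and its gradient has Lipschitz constant at most $2/\mu_0+8/n^2\le18/N_1$. The ball has Frobenius diameter $2Rn$. By [22, Thm. 1], the error after $T$ steps is at most $144R^2n^2/(N_1T)$. Since $N_1\ge nL$, accuracy $1/B$ is reached with $T=O(n)$. ∎

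## Appendix D: Proof of Lemma 4

**The random instance.** In case (a), set $d=1$. Divide the columns into $n/2$ consecutive couples, and divide the couples into $d$ groups of at most $n/d$ couples each. A *pair* is the intersection of a row with a couple. A *cell* is the intersection of a row with a group.

Give every cell an independent uniform sign. Let $\sigma$ denote all these signs, and let $\sigma_e$ be the sign of the cell containing $e$. Take $\Omega_2=[n]^2$. For each pair, in a cell of sign $s$, independently do the following.

- Draw $M\sim\nu_s$ and $M'\sim\nu_{-s}$ independently.
- Choose one of the two entries uniformly, put it in $\Omega_1$, and give it the mean $M$.
- Give the other entry the mean $M'$.

Finally, set $P_e=\operatorname{Rad}(M_e)$. Then $|\Omega_1|=n^2/2$. If $\nu_\pm$ are supported on $\{\pm1\}$, all readings are exact.

**Reduction to testing.** Let $\mathbf X_\sigma$ have entries $x_{\sigma_e}$. Its rank is at most $d$ and its Frobenius norm is at most $n/\sqrt d$, so $\mathbf X_\sigma\in\mathcal X$. Moreover,

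$$
\mathbb E[Q(\mathbf X_\sigma)\mid\sigma]=n^{-2}\sum_e\bar\ell_{\sigma_e}(x_{\sigma_e}).
$$

For every $\mathbf X$, we have $Q(\mathbf X)\ge Q^c(\mathbf X)$, where $Q^c$ evaluates $Q$ after clipping the entries to $[-1,1]$. Given $\sigma$, the mean of $Q^c(\mathbf X)$ is $n^{-2}\sum_e\bar\ell_{\sigma_e}(\operatorname{clip}_1X_e)$.

Apply Lemma 1 conditionally on $\sigma$, separately to the odd and the even columns, with $q=1/2$ and $\Lambda=4$. It shows that $Q^c-Q^c(\mathbf 0)$ deviates from its mean by at most $C\sqrt{L/n}$ in expectation, uniformly on $\mathcal X$. The deviation of $Q^c(\mathbf 0)$ itself has mean zero. With $D_\pm=\bar\ell_\pm-\bar\ell_\pm(x_\pm)$, every estimator therefore satisfies

$$
\mathbb E\big[Q(\widehat{\mathbf X})-\min Q\big]\ge n^{-2}\sum_e\mathbb E\,D_{\sigma_e}(\operatorname{clip}_1\widehat X_e)-C\sqrt{L/n}.\tag{11}
$$

Fix $e$ and the signs of all other cells. Let $\mathbb P_\pm$ be the laws of the data for the two values of $\sigma_e$. On $[-1,1]$, we have $D_\pm\ge0$ and $(D_++D_-)/2\ge\Gamma$. The corresponding term in (11) is thus at least

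$$
\Gamma\int\min\{d\mathbb P_+,d\mathbb P_-\}=\Gamma\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big).
$$

**The information in the samples.** Condition on the sampled positions of both streams. Their law does not depend on $\sigma$. The likelihood of these positions factorizes over pairs, so the pairs remain independent.

Call a pair *hit* if the outer stream drew one of its entries. The two means of a pair that is not hit have law

$$
\tfrac12(\nu_+\otimes\nu_-+\nu_-\otimes\nu_+),
$$

whatever its sign. In a hit pair, the two means are independent, and flipping the sign exchanges their laws $\nu_+$ and $\nu_-$.

The probability of a given sequence of $j$ readings of an entry is a polynomial of degree at most $j$ in its mean. If $j\le k$, it has the same integral under $\nu_+$ and $\nu_-$.

Let $J$ count the entries of the cell of $e$ that lie in a hit pair and have at least $k+1$ readings. Only these entries distinguish $\mathbb P_+$ from $\mathbb P_-$. By independence of the two streams,

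$$
\mathbb EJ\le\frac{2n}d\cdot\frac{2N_1}{n^2}\cdot\binom{N_2}{k+1}n^{-2(k+1)}\le\frac{4m_{k+1}}{nd}.
$$

In case (a), $\operatorname{TV}\le\Pr[J\ge1]\le4m_{k+1}/n$.

In case (b), take $k=0$. Each of the $J$ entries reveals one sign, and contributes Kullback–Leibler divergence $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. Pinsker's inequality gives $\operatorname{TV}\le\sqrt{6\beta^2m_1/(nd)}$.

**Known index sets.** If $\Omega_1=\Omega_2=[n]^2$, draw all means in row $i$ independently from $\nu_{\sigma_i}$. Inequality (11) follows from Lemma 1 with $q=1$. The total variation is at most the probability that some entry of the row has at least $k+1$ readings. This is at most $m_{k+1}/n$, with $N_1=n^2$. ∎

## Appendix E: Proof of Lemma 5

### 1) Part (a)

We place the minimizer of the average loss near a kink whose position depends on $M$.

*Convexity on an interval.* Let $\rho=\omega/(1-\omega)$ and $b_0=\min\{1-t,2\rho t\}$. For $0<\zeta\le b_0$ and $x\ge-b_0$, formula (6) gives

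$$
\ell(x,t+\zeta)=\begin{cases}x^2,&x\le-\rho\zeta,\\ \omega^2(x-\zeta)^2,&x\ge-\rho\zeta.\end{cases}\tag{12}
$$

At the kink, the derivative increases from $-2\rho\zeta$ to $-2\omega\rho\zeta$. Hence this function is convex on $[-b_0,b_0]$.

By the symmetry $\ell(x,M)=\ell(-x,-M)$, the function $\ell(\cdot,-t-b_0)$ is also convex there. It equals $\omega^2(x+b_0)^2$ for $x\le0$.

All these losses decrease to the left of $-b_0$ and increase to the right of $b_0$. A stationary point in $(-b_0,b_0)$ of any mixture of them is therefore a global minimizer.

*A jump that polynomials cannot follow.* Define

$$
\zeta_*=\frac{b_0}{4(1+\rho)},\qquad x_*=-\rho\zeta_*,\qquad h=\frac{\zeta_*}{32k}.
$$

Let $I=[\zeta_*/2,3\zeta_*/2]$ and $I'=I\setminus(\zeta_*-h,\zeta_*+h)$. By (12), for $\zeta\in I'$,

$$
\partial_x\ell(x_*,t+\zeta)=2x_*+2\omega\zeta_*F(\zeta),\qquad F(\zeta)=\mathbf 1\{\zeta>\zeta_*\}\Big(1-\omega\frac{\zeta-\zeta_*}{\zeta_*}\Big)\in[0,1].
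$$

We claim that $\mathcal E_k(F;I')\ge1/4$. Suppose that a polynomial $p$ of degree at most $k$ satisfies $|p-F|\le1/4$ on $I'$, and let $P=\max_I|p|$. By (F4), $|p'|\le4kP/\zeta_*$ on the removed interval. Thus $P\le5/4+P/8$, which gives $P\le10/7$.

The increase of $p$ across the removed interval is then at most $P/4\le5/14$. But the approximation requires it to be at least $1-\frac1{32}-\frac12=\frac{15}{32}$. This contradiction proves the claim.

By (F3), there are moment-matched laws $\pi_\pm$ on $I'$ with $\int F\,d(\pi_+-\pi_-)\ge1/2$.

*Balancing the slopes.* Let

$$
s_1=-\int\partial_x\ell(x_*,t+\zeta)\,d\frac{\pi_++\pi_-}2\in(0,4],\qquad s_2=2\omega^2(x_*+b_0)\ge\omega^2b_0 .
$$

Put $\vartheta=s_2/(s_1+s_2)\ge\omega^2b_0/5$. Under $\nu_\pm$, let $M=t+\zeta$ with $\zeta\sim\pi_\pm$ with probability $\vartheta$, and let $M=-t-b_0$ otherwise. These laws have equal moments up to order $k$.

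The average $(\bar\ell_++\bar\ell_-)/2$ is stationary at $x_*$, so $x_*$ is its global minimizer. The individual slopes are

$$
\bar\ell_\pm'(x_*)=\pm s,\qquad s=\vartheta\omega\zeta_*\int F\,d(\pi_+-\pi_-)\ge\vartheta\omega\zeta_*/2\ge c .
$$

No kink lies at distance less than $\rho h$ from $x_*$. On that neighborhood, $\bar\ell_\pm$ are quadratics with second derivative at most $2$. With $v=\min\{\rho h,s/2\}$, we obtain

$$
\bar\ell_\pm(x_*\mp v)\le\bar\ell_\pm(x_*)-sv/2 .
$$

Hence $\Gamma\ge sv/2\ge c/k$.

### 2) Part (b)

Apply (F3) to $S_t$, and let $\nu_\pm$ be the resulting laws. Then $\bar\ell_\pm(x)=(x-x_\pm)^2+\text{const}$, where $x_\pm=\int S_t\,d\nu_\pm$. Thus

$$
\Gamma=(x_+-x_-)^2/4=\mathcal E_k(S_t)^2 .
$$

The upper bound on $\mathcal E_k(S_t)$ follows from (F1). On the interval $|M-t|\le\min\{t,1-t\}$, we have $S_t(M)=\frac12(|M-t|+M-t)$. The lower bound therefore follows from (F4).

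### 3) Part (c)

Let $h$ be the even $C^1$ function that vanishes on $[-\frac12,\frac12]$, with $h''=2$ for $\frac12<|x|<1$ and $h''=0$ for $|x|>1$. Define

$$
s(x)=x-\operatorname{sign}(x)h(x),\qquad w(y)=\frac{\sin(\pi(k+1)y)}{(k+1)^2},\qquad f_k(x,y)=h(x)+s(x)w(y).
$$

We have $|s|\le3/4$, $|s'|\le1$, $|w|\le1$, $|w'|\le\pi$ and $|w''|\le\pi^2$. Together with $g=(y-z)^2/2$, this gives Assumption 1 with $A=12$. The inner solution is $y=M$.

Almost everywhere, $\partial_{xx}f_k=h''(x)(1-\operatorname{sign}(x)w(y))\ge0$. Also, $\partial_xf_k=\pm1$ for $\pm x\ge1$. Hence $f_k$ is convex and $1$-Lipschitz in $x$, and clipping does not increase it.

On $[-1,1]$, the function $w$ attains $\pm(k+1)^{-2}$ alternately at $2(k+1)\ge k+2$ points. By the alternation theorem, $\mathcal E_k(w)=(k+1)^{-2}=\|w\|_\infty$. The laws from (F3) must therefore satisfy $\int w\,d\nu_\pm=\pm(k+1)^{-2}$.

It follows that $\bar\ell_\pm=h\pm(k+1)^{-2}s$. Their average is nonnegative, while $\bar\ell_\pm(\mp\frac12)=-\frac1{2(k+1)^2}$. ∎

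## Appendix F: Proofs of the Main Results

### 1) Theorem 1

Note that $m_1/n=N_1N_2/n^3$. The upper bound in (i) follows from Lemmas 2(a) and 3(a).

For the lower bound, set

$$
d=\lceil3\sqrt{m_1/n}\,\rceil\le n/2,\qquad\beta=\frac\omega{2\sqrt d},\qquad\nu_\pm=\operatorname{Rad}(\pm\beta).
$$

By (7),

$$
\bar\ell_\pm(x)\ge\omega^2\big[(x\mp\beta b)^2+(1-\beta^2)b^2\big].
$$

By (6), equality holds for $|x|\le\omega b$. Hence $x_\pm=\pm\beta b$ and $\Gamma=\omega^2\beta^2b^2\ge c/d$. Lemma 4(b) applies with $\Delta^2\le\frac32m_1/(nd^2)\le\frac16$. Finally, $1/d\ge\frac14\min\{1,\sqrt{n/m_1}\}$.

For (ii), let $\nu_\pm$ be point masses at $\pm1$. Both losses have minimum $0$, and (7) gives $\Gamma\ge\omega^2b^2$. Lemma 4(a), with $k=0$, yields $\liminf\mathcal R\ge\omega^2b^2$. By (7), the zero matrix has suboptimality at most $\omega^2b^2$. ∎

### 2) Theorems 2 and 3

Since $n\le m_K\le N_1/K!$, we have $K!\le N_1/n\le n$. In particular, $K\le C\log n$.

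*Lower bounds.* Take $k=K+3$. We have $m_{j+1}\le m_j/(j+1)$ and $m_{K+1}<n$, so $m_{k+1}<n/24$. Lemma 4(a) gives

$$
\mathcal R\ge\tfrac56\Gamma-C\sqrt{L/n}.
$$

Insert the three bounds of Lemma 5. For large $n$, the last term is negligible compared with $(K+1)^{-2}$.

*Upper bounds.* If $K\le1$, output $\mathbf 0$. Otherwise take $k=\lfloor K/2\rfloor$ and put $w=N_1/n$, so that $w\ge\max\{L^4,K!\}$. From (5),

$$
m_k^2\ge N_1m_{2k}\ge N_1n .
$$

Therefore $nL/m_k\le L/\sqrt w\le w^{-1/4}$, and

$$
\delta_k\le5^kw^{-1/8}+w^{-3/16}\le2\cdot5^{K/2}(K!)^{-1/8}\le CK^{-2}.
$$

The upper bounds now follow from Lemmas 2, 3 and 5(b). If the index sets are known, the algorithm can generate its own $n^2$ outer samples. This proves the upper bounds in the remark after Corollary 1.

*The exact limit.* Under the hypotheses of Theorem 2(iii), Lemmas 4(a) and 5(b) give $\liminf\mathcal R\ge\mathcal E_k(S_t)^2$. For $k\ge1$, we have $\delta_k\to0$, and Lemma 3(b) gives the matching bound. For $k=0$, the zero matrix gives it, because $\mathcal E_0(S_t)=1-t$. ∎

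### 3) Corollary 1

For (i), the assumption on $\epsilon$ gives $\sqrt{L/n}\le\epsilon^3$. The lower bound of Theorem 1(i) then forces $N^2\ge cn^3/\epsilon^2$. Conversely, $N=\lceil Cn^{3/2}\sqrt L/\epsilon\rceil$ is at most $n^2$ and makes both terms of the upper bound at most $\epsilon/2$.

For (ii), fix $\gamma\in(0,1)$ and take $N_1=N_2=\lceil n^{2-\gamma}\rceil$. The ratio $m_k/n$ tends to infinity if $\gamma(k+1)<1$, and to zero if $\gamma(k+1)>1$. Hence

$$
\frac1{2\gamma}\le K+1\le\frac1\gamma
$$

for large $n$. Apply Theorems 2 and 3, with $\gamma$ a suitable constant multiple of $\epsilon$ or $\sqrt\epsilon$, and use the monotonicity of $\mathcal R(N,N)$ in $N$. ∎
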